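# Global Convergence for Orthogonal Synchronization with One Extra Column

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal synchronization asks for $n$ orthogonal $d\times d$ matrices, given noisy copies of their pairwise products. A common approach is local search over $d\times p$ blocks with orthonormal rows. For $p=d$ there are spurious local optima even without noise. We prove that $p=d+1$ removes them in every dimension, provided the dual certificate has condition number below $5/4$. The constant cannot be raised above $2$. For Gaussian noise, we show that the landscape is benign up to $\sigma\asymp\sqrt{n/(d+\log n)}$. When $d=o(\log n)$, it is benign up to $(1-\varepsilon)\sqrt{n/(2\log n)}$, the sharp threshold for recovering orientations. At these noise levels, gradient ascent with one Newton–Schulz step per iteration converges almost surely from a random start to the maximum likelihood estimator.

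## 1 Introduction

Synchronization over the orthogonal group $O(d)$ appears in structure from motion, robotics and the alignment of learned representations. Its maximum likelihood estimator (MLE) solves a nonconvex problem. The semidefinite relaxation has $(nd)^2$ variables, so practitioners use the Burer–Monteiro factorization [6] with a few extra columns, often from a random start.

Theory explains this only in part. Ling [10] proved that the power method with a spectral start finds the MLE when
$$\sigma\lesssim \frac{\sqrt n}{\sqrt d\,(\sqrt d+\sqrt{\log n})}.$$
He asked for guarantees at the scale $\sqrt{n/d}$, and for an account of the landscape or of why random initialization works. Later landscape results require a well-conditioned certificate. With a bounded number of extra columns, however, the bound of [11] allows only a condition number of $1+O(1/d)$.

**Research questions.**

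- How many extra columns are needed to remove all spurious local optima?
- Must the allowed condition number shrink to $1$ as $d$ grows?
- Does local search tolerate less noise when it has no spectral start?

Our contributions are as follows.

- **A dimension-free landscape theorem.** One extra column suffices for every $d$ when the condition number is below $5/4$ (Theorem 1). The column is necessary, and the statement fails at condition number $2$ (Proposition 1).
- **A benign landscape up to the recovery threshold.** Under Gaussian noise with $\sigma\lesssim\sqrt{n/(d+\log n)}$, every approximate second-order critical point is close to the MLE. For $d=o(\log n)$ we reach the sharp constant (Theorem 2).
- **Convergence from a random start.** An iteration that uses only matrix products and sums converges to the exact MLE almost surely (Theorem 3).

## 2 Related work

**Relaxations and initialized methods.** Zhong and Boumal [17] introduced leave-one-out analysis for phase synchronization, and Ling [10] extended it to $O(d)$. Peng et al. [15] proposed Newton–Schulz steps as the retraction for this problem. The randomly initialized power method for $O(3)$ is studied in [18].

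**Landscapes for $d=1$.** Bandeira, Boumal and Voroninski [4] analyzed the factorization with two columns. Rakoto Endor and Waldspurger [16] found the sharp condition $\kappa<p$ on the condition number $\kappa$. McRae [13] added diagonal preconditioning and obtained sharp noise thresholds.

**Landscapes for general $d$.** McRae and Boumal [14] showed that $p\ge d+2$ suffices without noise on any connected graph. Ling [11] proved that $\kappa<(p+d-2)/(2d)$ suffices, and improved this bound in [12].

**What is new.** To our knowledge, no earlier result covers $p=d+1$ for all $d$, or allows a condition number bounded away from $1$ when $p-d$ is fixed and $d\to\infty$. We use the tangent directions $A-Y_iA^\top Y_i$ of [14]. The new steps are to confine $A$ to the subspaces where the blocks disagree, and to select the useful directions separately at each block.

## 3 Preliminaries

### 3.1 Notation

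We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\operatorname{sym}A=(A+A^\top)/2$. Eigenvalues are listed in increasing order. A matrix $Y\in\mathbb R^{nd\times p}$ has blocks $Y_i\in\mathbb R^{d\times p}$. Block-diagonal matrices have $d\times d$ blocks. The number of extra columns is $q=p-d$.

### 3.2 Problem setting

Given a symmetric $C\in\mathbb R^{nd\times nd}$, we maximize
$$f(Y)=\tfrac12\langle C,YY^\top\rangle\quad\text{over}\quad \mathcal M_p=\{Y: Y_iY_i^\top=I_d\text{ for all }i\}.$$
A matrix $V$ is *tangent* at $Y$ if every $V_iY_i^\top$ is skew-symmetric. Define a block-diagonal matrix $D=D(Y)$ and a matrix $G=G(Y)$ by
$$D_i=\operatorname{sym}\big((CY)_iY_i^\top\big),\qquad G=CY-DY.$$
On $\mathcal M_p$, the Riemannian gradient is $G$ and the Hessian form is $\langle V,(C-D)V\rangle$. Neither changes if a symmetric block-diagonal matrix is added to $C$.

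**Definition 1 (Second-order critical point).** A point $Y\in\mathcal M_p$ is *second-order critical* if $G=0$ and $\langle V,(C-D)V\rangle\le0$ for all tangent $V$.

**Definition 2 (Certificate).** A *certificate* for $X\in\mathcal M_d$ is a matrix $L=\Lambda-C\succeq0$, where $\Lambda$ is symmetric block-diagonal and $\ker L=\operatorname{range}X$. Given weights $\pi_i>0$, let $\Pi=\operatorname{diag}(\pi_iI_d)$. The *condition number* $\kappa$ is the ratio $\lambda_{\max}/\lambda_{d+1}$ for the matrix $\Pi^{-1/2}L\Pi^{-1/2}$.

On $\mathcal M_p$ we have $2f(Y)=\operatorname{tr}\Lambda-\langle L,YY^\top\rangle$. So if $X$ has a certificate, the global maximizers are exactly the points $XU$ with $U\in\mathbb R^{d\times p}$ and $UU^\top=I_d$.

**Assumption 1 (Gaussian model; used only in Theorem 2).** We observe $C=(ZZ^\top+\sigma W)/n$, where $Z\in\mathcal M_d$ and $\sigma>0$. The matrix $W$ is symmetric, with independent $N(0,1)$ entries above the diagonal and independent $N(0,2)$ entries on it.

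In this model, the MLE is the maximizer of $f$ over $\mathcal M_d$.

### 3.3 Gradient ascent with Newton–Schulz orthogonalization

For any $Y\in\mathbb R^{nd\times p}$, let $R_i(Y)=I-Y_iY_i^\top$ and $r(Y)^2=\sum_i\|R_i(Y)\|_F^2$. The Newton–Schulz step is
$$\mathcal N(Y)_i=Y_i+\tfrac12R_i(Y)Y_i.$$
Expanding the product gives the classical residual recursion (see Kim and Oh [8, Corollary 2]):
$$R_i(\mathcal N(Y))=\tfrac34R_i(Y)^2+\tfrac14R_i(Y)^3.\tag{1}$$

**Algorithm 1** (step size $\alpha$).

1. Draw the entries of $Y^0$ independently and uniformly from $[-(dp)^{-1/2},(dp)^{-1/2}]$.
2. Repeat $Y^0\leftarrow\mathcal N(Y^0)$ until $r(Y^0)\le1/32$.
3. For $t=0,1,\dots$, set $Y^{t+1}=\mathcal N\big(Y^t+\alpha G(Y^t)\big)$.

Almost surely, the initial residuals have eigenvalues in $[0,1)$. By (1) they decay doubly exponentially, so Step 2 terminates.

## 4 Main results

### 4.1 A dimension-free landscape theorem

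**Theorem 1.** Let $q=p-d\ge1$. Suppose $X$ has a certificate whose condition number, for some choice of weights, satisfies
$$\kappa<1+\frac{q}{2(q+1)}.$$
Then every second-order critical point on $\mathcal M_p$ is a global maximizer. In particular, $\kappa<5/4$ suffices for all $d$ and all $p\ge d+1$.

**Discussion of Theorem 1.** The table compares sufficient conditions. Our gain is in the regime $p-d\ll d$. For $p\gg d$, the earlier bounds are stronger.

| Result | Columns | Condition number allowed |
|---|---|---|
| [13, 16], $d=1$ only | $p\ge2$ | $\kappa<p$ |
| [11] | $p=d+3$ | $\kappa<1+1/(2d)$ |
| Theorem 1 | $p=d+3$ | $\kappa<11/8$ |
| Theorem 1 | $p=d+1$ | $\kappa<5/4$ |

The theorem also applies to oscillator networks. Let $C=A\otimes I_d$, where $A$ is the adjacency matrix of a connected graph, and take the degrees as weights. If the nonzero eigenvalues of the normalized Laplacian lie in $(8/9,10/9)$, then the landscape at $p=d+1$ is benign for every $d$.

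An Erdős–Rényi graph with edge probability at least $(1+\varepsilon)\log n/n$ is, with high probability, connected with all these eigenvalues equal to $1+o(1)$ [7]. So one extra column suffices down to the connectivity threshold.

### 4.2 Gaussian noise

**Theorem 2.** For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Under Assumption 1, let $\delta\in(0,1)$ and suppose
$$\sigma\sqrt{2\log n}\le(1-\varepsilon)\sqrt n,\qquad \sigma^2\big(d+\log(1/\delta)\big)\le c_\varepsilon n.$$
Then the following hold with probability at least $1-\delta$.

1. The MLE $X$ has a certificate, and $\det X_i\det Z_i$ does not depend on $i$.
2. For every $p\ge d+1$, if $Y\in\mathcal M_p$ satisfies $\|G\|_F\le\frac{\varepsilon}{200}\sqrt n$ and $\langle V,(C-D)V\rangle\le\frac{\varepsilon}{200}\|V\|_F^2$ for all tangent $V$, then
$$\min_{UU^\top=I_d}\|Y-XU\|_F\le\frac{40}{\varepsilon}\|G\|_F.$$

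In particular, every second-order critical point is a global maximizer.

**Discussion of Theorem 2.** Taking $\varepsilon=1/2$ and $\delta=n^{-10}e^{-d}$ covers $\sigma\le c\sqrt{n/(d+\log n)}$, with no relation required between $n$ and $d$. For $d\gtrsim\log n$, this is the order $\sqrt{n/d}$ of the spectral threshold, which is the target set in [10].

For $d=o(\log n)$, the theorem covers $\sigma\le(1-\varepsilon)\sqrt{n/(2\log n)}$ with probability tending to one. This constant cannot be improved. To see this, take $Z_i=\operatorname{diag}(z_i,1,\dots,1)$ with uniform random signs $z_i$. Recovering the relative determinants is then exact recovery in $\mathbb Z_2$ synchronization. No estimator achieves that with high probability when $\sigma\ge(1+\varepsilon)\sqrt{n/(2\log n)}$ [3, 4].

Part 2 tolerates inexact points. It therefore applies to Riemannian trust-region methods, which reach such points from every start [5].

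### 4.3 Convergence from a random start

**Theorem 3.** Let $C$ be symmetric. There is $\alpha_0>0$, depending only on $n,d,p$ and an upper bound on $\|C\|$, such that for $0<\alpha\le\alpha_0$, Algorithm 1 converges almost surely to a second-order critical point on $\mathcal M_p$.

Hence, for $p\ge d+1$, under the hypothesis of Theorem 1 or on the event of Theorem 2, almost surely $Y_i^t(Y_1^t)^\top\to X_iX_1^\top$ for all $i$.

**Discussion of Theorem 3.** No iterate needs to be exactly orthogonal, yet the limit is exact. The reason is that the quadratic contraction (1) absorbs the constraint violation created by each gradient step.

### 4.4 Proof sketches

Let $S$ be the average of the blocks of a second-order critical point, in coordinates where $X_i=I_d$. The point is optimal exactly when all singular values of $S$ equal $1$.

The extra column forces the multipliers $D_i$ to be positive semidefinite. An identity between two critical points then shows that a suboptimal $S$ has some number $k\ge1$ of small singular values. It also shows that the multipliers are small on the corresponding subspaces.

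These subspaces have dimensions $k$ on the left and $k+q$ on the right. Among the $k(k+q)$ rank-one directions between them, each block can move in at least $k(k+q-1)$. This fraction is at least $1/2$ for every $d$, and it yields an ascent direction. That proves Theorem 1 (Appendix A).

Near the Gaussian threshold, a few blocks of the certificate are badly conditioned. For Theorem 2 we show that good conditioning is needed only on average. We verify this by leaving out one direction of one block at a time (Appendix B).

### 4.5 Limits of the landscape theorem

**Proposition 1.**

1. If $p=d$, $n\ge2$ and a certificate exists, then there is a local maximizer that is not global.
2. For every $p\ge d+1$, some instance with a certificate of condition number $2p/(d+1)$ has a second-order critical point that is not global.

## 5 Conclusion

One extra column makes orthogonal synchronization benign in every dimension, at a constant condition number and up to the noise levels of Theorem 2. Two questions remain. The best dimension-free constant for $p=d+1$ lies in $[5/4,2]$, and we have not determined it. Theorem 3 also gives no rate of convergence.

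## Appendix A. The landscape theorem

### A.1 Setup

Normalize the weights so that $\sum_i\pi_i=1$, and write
$$\overline V=\sum_i\pi_iV_i,\qquad \langle V,V'\rangle_\pi=\sum_i\pi_i\langle V_i,V'_i\rangle.$$
We use the bar for averages of scalars too. We identify $U\in\mathbb R^{d\times p}$ with the *constant* matrix whose blocks all equal $U$. The map $\mathsf P:V\mapsto\overline V$ is the $\pi$-orthogonal projector onto the constants.

For $Y\in\mathcal M_p$, fix a singular value decomposition of $\overline Y$ and put
$$S=\overline Y=\sum_{a=1}^ds_au_av_a^\top,\qquad U=\sum_{a=1}^du_av_a^\top,\qquad \Delta=Y-U.$$
Then $0\le s_a\le1$, and
$$\|\Delta_i\|_F^2=2\sum_a(1-u_a^\top Y_iv_a),\qquad \|\Delta\|_\pi^2=2\sum_a(1-s_a),\qquad \|\overline\Delta\|_F^2=\sum_a(1-s_a)^2.\tag{2}$$

### A.2 Two lemmas

**Lemma 1 (Localized curvature).** Let $q\ge1$ and $Y\in\mathcal M_p$. Let $D$ be any symmetric block-diagonal matrix such that
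$$\langle V,DV\rangle_\pi\ge\|\overline V\|_F^2\quad\text{for all tangent }V.\tag{3}$$
Then $D\succeq0$, and every nonempty $J\subseteq\{1,\dots,d\}$ satisfies
$$\frac{q\,|J|}{2(q+1)}\le\frac12\langle\Delta,D\Delta\rangle_\pi+\sum_{a\in J}u_a^\top\,\overline{DY}\,v_a.\tag{4}$$

*Proof.* **Positivity.** Since $p>d$, there is a unit vector $w$ with $Y_iw=0$. Take $V_i=xw^\top$ and let all other blocks be zero. This $V$ is tangent, so (3) gives $x^\top D_ix\ge0$.

**Subspaces.** Let $k=|J|$, and set
$$\mathcal E=\operatorname{span}\{u_a:a\in J\},\qquad \mathcal F=\{v_a:a\notin J\}^\perp\subseteq\mathbb R^p.$$
These have dimensions $k$ and $k+q$. With $P_{\mathcal E},P_{\mathcal F}$ their projectors, define
$$b_i=\operatorname{tr}(P_{\mathcal E}D_i)+\operatorname{tr}(P_{\mathcal F}Y_i^\top D_iY_i).$$
We have $UP_{\mathcal F}=\sum_{a\in J}u_av_a^\top$. Since $D_i\succeq0$,
$$\langle\Delta_i,D_i\Delta_i\rangle\ge\langle\Delta_iP_{\mathcal F},D_i\Delta_iP_{\mathcal F}\rangle=b_i-2\sum_{a\in J}u_a^\top D_iY_iv_a.$$
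It therefore suffices to prove $\overline b\ge kq/(q+1)$.

**Directions at one block.** Fix $i$ and take a singular value decomposition of the bilinear form $x^\top Y_iw$ on $\mathcal E\times\mathcal F$. This gives orthonormal bases $x_1,\dots,x_k$ and $w_1,\dots,w_{k+q}$ with $x_j^\top Y_iw_l=0$ for $j\ne l$.

The matrices $x_jw_l^\top$ form an orthonormal basis of the space $\mathcal A=\{A:A=P_{\mathcal E}AP_{\mathcal F}\}$, and this space does not depend on $i$. Define a linear map $T_i$ on $\mathcal A$ by $T_i(x_jw_j^\top)=0$ and
$$T_i(x_jw_l^\top)=x_jw_l^\top-Y_iw_lx_j^\top Y_i\qquad(j\ne l).$$
Write $T$ for the last matrix, and abbreviate $x=x_j$, $w=w_l$. Then $TY_i^\top=x(Y_iw)^\top-(Y_iw)x^\top$ is skew-symmetric, so $T$ is tangent. Since $x^\top Y_iw=0$,
$$\langle xw^\top,T\rangle=1,\qquad TT^\top=xx^\top+(Y_iw)(Y_iw)^\top.$$

There are $m=k(k+q-1)$ pairs with $j\ne l$. Each $x_j$ occurs in $k+q-1$ of them, and each $w_l$ occurs in at most $k\le k+q-1$. Hence
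$$\sum_A\langle A,T_iA\rangle=m,\qquad \sum_A\langle T_iA,D_iT_iA\rangle\le(k+q-1)b_i,\tag{5}$$
where $A$ runs over this basis. Both sums are traces of quadratic forms on $\mathcal A$. So (5) holds for every orthonormal basis of $\mathcal A$.

**Averaging.** Fix one orthonormal basis for all $i$, and let $V^A$ be the tangent matrix with blocks $T_iA$. By (5), Cauchy–Schwarz and (3),
$$m^2=\Big(\sum_A\langle A,\overline{V^A}\rangle\Big)^2\le k(k+q)\sum_A\|\overline{V^A}\|_F^2\le k(k+q)(k+q-1)\,\overline b.$$
Thus $\overline b\ge k(k+q-1)/(k+q)\ge kq/(q+1)$. ∎

**Lemma 2 (Two-point identity).** Let $H\in\mathbb R^{nd\times nd}$ be self-adjoint for $\langle\cdot,\cdot\rangle_\pi$. Suppose $HU=\Lambda U$ for a symmetric block-diagonal $\Lambda$. For $Y\in\mathcal M_p$, put $D_i=\operatorname{sym}((HY)_iY_i^\top)$ and $G=HY-DY$. Then
$$\tfrac12\langle\Delta,D\Delta\rangle_\pi=\langle\Delta,H\Delta\rangle_\pi-\tfrac12\langle\Delta,\Lambda\Delta\rangle_\pi-\langle G,\Delta\rangle_\pi.$$

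*Proof.* Let $h=\langle HY,U\rangle_\pi=\langle Y,\Lambda U\rangle_\pi$. Since $\langle G,Y\rangle_\pi=0$, we have $\langle DY,U\rangle_\pi=h+\langle G,\Delta\rangle_\pi$. Using $Y_iY_i^\top=UU^\top=I$, we obtain
$$\tfrac12\langle\Delta,D\Delta\rangle_\pi=\overline{\operatorname{tr}D}-h-\langle G,\Delta\rangle_\pi,\qquad \tfrac12\langle\Delta,\Lambda\Delta\rangle_\pi=\overline{\operatorname{tr}\Lambda}-h,$$
$$\langle\Delta,H\Delta\rangle_\pi=\overline{\operatorname{tr}D}+\overline{\operatorname{tr}\Lambda}-2h.$$
The identity follows. ∎

### A.3 Proof of Theorem 1

Conjugating by $\operatorname{diag}(X_i)$, we may assume $X_i=I_d$. Rescale $C$ and $L$ so that $\lambda_{\max}(\Pi^{-1}L)=1$, and set
$$H=I-\Pi^{-1}L=\mathsf P+N.$$
The operator $N$ is $\pi$-self-adjoint, vanishes on constants, and has spectrum in $[0,1-1/\kappa]$.

Let $Y$ be second-order critical, and define $D$ from $H$ as in Lemma 2. The matrix $\Pi H$ differs from $C$ by a symmetric block-diagonal matrix. So Definition 1 says that $HY=DY$ and $\langle V,DV\rangle_\pi\ge\langle V,HV\rangle_\pi$ for all tangent $V$. Hence (3) holds, and $\overline{DY}=\overline{HY}=S$.

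Since $N$ vanishes on constants,
$$\langle\Delta,N\Delta\rangle_\pi\le(1-1/\kappa)\|Y-S\|_\pi^2=(1-1/\kappa)\sum_a(1-s_a^2).$$
We have $HU=U$, so Lemma 2 applies with $\Lambda=I$ and $G=0$. Together with (2) and $D\succeq0$, it gives
$$0\le\tfrac12\langle\Delta,D\Delta\rangle_\pi\le\sum_a\varphi(s_a),\tag{6}$$
where
$$\varphi(s)=(1-s)^2+\Big(1-\frac1\kappa\Big)(1-s^2)-(1-s)=\frac{(1-s)(\kappa-1-s)}{\kappa}.$$

Let $J=\{a:s_a\le\kappa-1\}$. For $a\notin J$ we have $\varphi(s_a)\le0$. For $a\in J$ we have $\varphi(s_a)+s_a\le\kappa-1$. If $J$ were nonempty, (4) and (6) would give $q/(2(q+1))\le\kappa-1$, contrary to the hypothesis.

So $J$ is empty. Then $\varphi(s_a)<0$ unless $s_a=1$, and (6) forces $s_a=1$ for all $a$. By (2), $Y=U$, which is a global maximizer. ∎

## Appendix B. Gaussian noise

In this appendix $\pi_i=1/n$.

### B.1 Conditioning on average suffices

**Lemma 3.** Let $q\ge1$, $0<\lambda\le1$ and $\eta=\lambda/100$. Suppose that:

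- $H=\mathsf P+N$ with $0\preceq N\preceq\eta I$;
- $H$ agrees on constants with a symmetric block-diagonal matrix $\Lambda$;
- $\Lambda_i\succeq\ell_iI$, where $\ell_i\in[\lambda,1]$ and $\overline\ell\ge1-\eta$.

For $Y\in\mathcal M_p$, define $D$ and $G$ as in Lemma 2. If $\|G\|_\pi\le\eta$ and $\langle V,(H-D)V\rangle_\pi\le\eta\|V\|_\pi^2$ for all tangent $V$, then $\|\Delta\|_\pi\le20\|G\|_\pi/\lambda$.

*Proof.* The matrix $\widetilde D=D+\eta I$ satisfies (3). Put
$$y_a=1-s_a,\qquad m_a=\frac1n\sum_i\ell_i(1-u_a^\top Y_iv_a).$$
The numbers $1-u_a^\top Y_iv_a$ lie in $[0,2]$ and have average $y_a$. Hence $m_a\ge\max\{\lambda y_a,\ y_a-2\eta\}$. By (2), $\frac12\langle\Delta,\Lambda\Delta\rangle_\pi\ge\sum_am_a$.

Apply Lemma 2 and the bound $|\langle G,\Delta\rangle_\pi|\le\frac\eta2\|\Delta\|_\pi^2+\frac1{2\eta}\|G\|_\pi^2$. This gives
$$0\le\tfrac12\langle\Delta,\widetilde D\Delta\rangle_\pi\le\sum_a\varphi_a+\frac{\|G\|_\pi^2}{2\eta},\qquad \varphi_a=y_a^2+4\eta y_a-m_a.\tag{7}$$

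Let $J=\{a:s_a<1/3\}$. For $a\notin J$ we have $\varphi_a\le-\lambda y_a/4$, by two cases.

- If $y_a\le\lambda/2$, then $\varphi_a\le y_a(\lambda/2+4\eta-\lambda)\le-\lambda y_a/4$.
- If $\lambda/2\le y_a\le2/3$, then $2\eta\le y_a/25$. So $\varphi_a\le y_a(-\frac13+\frac1{25}+\frac1{25})\le-y_a/4$.

Next, $\overline{\widetilde DY}=S+\overline{NY}-\overline G+\eta S$. Since $\|Y\|\le\sqrt n$, each of the last three terms has operator norm at most $\eta$. So for $a\in J$,
$$\varphi_a+u_a^\top\overline{\widetilde DY}v_a\le(y_a^2-y_a+6\eta)+(s_a+3\eta)=s_a^2+9\eta.$$
If $J$ were nonempty, (4) and (7) would give $\frac14\le\frac19+9\eta+\frac\eta2$. This is false because $\eta\le1/100$.

So $J$ is empty, and (7) gives $\lambda\|\Delta\|_\pi^2/8\le\|G\|_\pi^2/(2\eta)$. This is the claim. ∎

### B.2 The certificate

By orthogonal invariance of $W$, assume $Z_i=I_d$. Write
$$C=\mathsf P+E,\qquad E=\frac{\sigma W}{n},\qquad \tau=\frac{\sigma}{\sqrt n},\qquad \theta=4\tau\sqrt{d+\log(6/\delta)}.$$
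The hypothesis of Theorem 2 gives $\theta\le7\sqrt{c_\varepsilon}$, so we may take $\theta$ as small as we wish in terms of $\varepsilon$. Constants in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

**Lemma 4.** Under the hypotheses of Theorem 2, with probability at least $1-\delta$, some $X\in\mathcal M_d$ has a certificate $\Lambda-C$ with the following properties.

- $\Lambda_i\succeq\ell_iI$, where $\ell_i\in[\varepsilon/2,1]$ and $\overline\ell\ge1-O_\varepsilon(\theta)$.
- The smallest singular value of $\overline X$ is at least $1-O_\varepsilon(\theta)$.
- All the $X_i$ have the same determinant.

*Proof.* We have $\Pr(\|W\|>2\sqrt{nd}+x)\le2e^{-x^2/4}$ by [2]. So $\|E\|\le\theta$ with probability at least $1-\delta/3$. The deterministic bounds below hold on this event, and the tail bounds are unconditional.

**An auxiliary program.** Maximize $\langle C-2\theta I,Q\rangle$ subject to $Q\succeq0$ and $Q_{ii}\preceq I_d$. This program and its dual are strictly feasible. So there are an optimal $Q$ and a block-diagonal $\Gamma\succeq0$ with
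$$M:=\Gamma+2\theta I-C\succeq0,\qquad \operatorname{tr}\Gamma=\langle C-2\theta I,Q\rangle,\qquad MQ=0,\qquad \Gamma_iQ_{ii}=\Gamma_i.$$
Since $M\succeq\theta I-\mathsf P$ and $\mathsf P=ZZ^\top/n$ has rank $d$, we have $\lambda_{d+1}(M)\ge\theta$. Therefore $Q=XX^\top$ for some $X\in\mathbb R^{nd\times d}$ with $\|X_i\|\le1$. Let $\nu_i=\|(EX)_i\|$.

**Leaving out one direction.** Fix a unit vector $e\in\mathbb R^{nd}$ supported on block $i$. Put
$$E'=(I-ee^\top)E(I-ee^\top),\qquad w=(I-ee^\top)Ee.$$
Then $w\sim N(0,(\tau^2/n)(I-ee^\top))$ is independent of $E'$, and
$$E-E'=ew^\top+we^\top+(e^\top Ee)\,ee^\top.$$
Define $Q',\Gamma',M'$ from $C'=\mathsf P+E'$ as above. Let $P'$ project onto $d$ lowest eigenvectors of $M'$. Choose all of these as measurable functions of $E'$. By Gaussian concentration, $g=\sqrt n\,\|P'w\|$ satisfies
$$\Pr\big(g>\tau(\sqrt d+x)\big)\le e^{-x^2/2}.\tag{8}$$

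Since $\|E'\|\le\theta$, we have $M'\succeq\theta(I-P')$ and $Q'=P'Q'$. Let $z=\|(I-P')X\|_F$. Use $\langle\Gamma',Q\rangle\le\operatorname{tr}\Gamma'$, and then the optimality of $Q$:
$$\theta z^2\le\langle M',Q\rangle\le\langle C'-2\theta I,Q'-Q\rangle\le\langle E-E',Q-Q'\rangle\le2\|X^\top w\|+2g+\theta.$$
The last step uses $\|X^\top e\|\le1$, $\|Q'e\|\le\sqrt n$ and $|e^\top(Q-Q')e|\le1$.

Splitting $w$ along $P'$ gives $\|X^\top w\|\le g+\theta z$. Hence $(z-1)^2\le4g/\theta+2$. With $\gamma=\varepsilon/8$, we conclude that
$$\|X^\top Ee\|\le g+\theta z+\theta\le g+2\sqrt{\theta g}+4\theta\le(1+\gamma)g+5\theta/\gamma.\tag{9}$$

**A net.** Let $e$ range over a $\gamma$-net of the unit sphere of block $i$, of size at most $(3/\gamma)^d$. Let $g_i$ be the largest resulting value of $g$, and set
$$x_i=\Big(g_i/\tau-\sqrt d-\sqrt{2d\log(3/\gamma)}\Big)_+.$$
By (8) and a union bound, $\Pr(x_i>x)\le e^{-x^2/2}$. So $\max_ix_i\le\sqrt{2\log(3n/\delta)}$ with probability at least $1-\delta/3$.

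The same tail bound gives $\mathbb Ee^{x_i^2/4}\le2$. By the Jensen and Markov inequalities, $\overline x\le2\sqrt{\log(6/\delta)}$ with probability at least $1-\delta/3$.

By (9), $\nu_i\le\big((1+\gamma)g_i+5\theta/\gamma\big)/(1-\gamma)$. Since $\tau\sqrt{2\log n}\le1-\varepsilon$, we obtain
$$\max_i\nu_i\le1-\tfrac58\varepsilon+O_\varepsilon(\theta),\qquad \overline\nu=O_\varepsilon(\theta).\tag{10}$$

**Orthogonality.** Let $\Lambda=\Gamma+2\theta I$. The equation $MX=0$ reads
$$\Lambda_iX_i=\overline X+(EX)_i.\tag{11}$$
Fix a unit vector $u\in\mathbb R^d$. Testing $M\succeq0$ on $Zu$ gives $u^\top\overline\Gamma u\ge1-3\theta$. On the other hand, $\Gamma_i=\Gamma_iX_iX_i^\top$ and (11) give
$$u^\top\Gamma_iu\le\|u^\top\Gamma_iX_i\|\le\|u^\top\overline X\|+\nu_i+2\theta.$$
Averaging over $i$ shows that the smallest singular value $s_*$ of $\overline X$ is at least $1-5\theta-\overline\nu$.

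Set $\ell_i=s_*-\nu_i$. By (10), for small $\theta$ we have $\ell_i\in[\varepsilon/2,1]$ and $\overline\ell\ge1-O_\varepsilon(\theta)$. By (11), $\|u^\top\Lambda_i\|\ge\|u^\top\Lambda_iX_i\|\ge\ell_i$. Since $\Lambda_i\succeq0$, it follows that $\Lambda_i\succeq\ell_iI$.

For small $\theta$ we have $\varepsilon/2>2\theta$, so $\Gamma_i$ is invertible and $X_iX_i^\top=I$. Thus $X\in\mathcal M_d$, and $M$ is a certificate for $X$.

Finally, $\nu_i<s_*$ and $\Lambda_i\succ0$. So (11) shows that $\det X_i$ has the sign of $\det\overline X$. ∎

### B.3 Proof of Theorem 2

Part 1 follows from Lemma 4.

For Part 2, put $\lambda=\varepsilon/2$ and $\eta=\lambda/100$. The cosines of the principal angles between the ranges of $X$ and $Z$ are the singular values of $\overline X$. Hence, for small enough $c_\varepsilon$,
$$\|C-XX^\top/n\|\le\theta+\sqrt{1-s_*^2}\le\eta/2.$$
Let $H=C+\frac\eta2I$. Then $0\preceq H-XX^\top/n\preceq\eta I$ and $HX=(\Lambda+\frac\eta2I)X$. Also $\overline\ell\ge1-\eta$ for small enough $c_\varepsilon$.

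After conjugation by $\operatorname{diag}(X_i)$, the matrix $H$ satisfies the hypotheses of Lemma 3. The shift by $\frac\eta2I$ changes neither the gradient nor the Hessian form, and $\|\cdot\|_\pi=\|\cdot\|_F/\sqrt n$. So Lemma 3 gives Part 2. ∎

## Appendix C. Proof of Theorem 3

We combine (1) with the Łojasiewicz argument of [1] and the saddle-avoidance argument of [9]. Constants may depend on $n,d,p$ and the bound on $\|C\|$. Write $\Phi(Y)=\mathcal N(Y+\alpha G(Y))$.

**The residual stays small.** Suppose $r=r(Y)\le1/32$. Let $g=\|G(Y)\|_F$ and $Y'=Y+\alpha G$. Since $\operatorname{sym}(G_iY_i^\top)=\operatorname{sym}(D_iR_i)$,
$$R_i(Y')=R_i-2\alpha\operatorname{sym}(D_iR_i)-\alpha^2G_iG_i^\top.$$
For small $\alpha$, this gives $r(Y')\le2r+\alpha^2g^2\le1/8$. By (1),
$$r(\Phi(Y))\le r(Y')^2\le\min\{1/64,\ r/4+\alpha^2g^2/8\}.\tag{12}$$
So all iterates stay in the compact set $\{r\le1/32\}$.

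**Ascent.** We have $\langle CY,G\rangle=g^2+O(r)$ and $\|\Phi(Y)-Y'\|_F=O(r(Y'))$. Hence, for some constant $c>0$,
$$f(\Phi(Y))\ge f(Y)+\alpha g^2-c(r+\alpha^2g^2).$$
Let $\psi=f-2c\,r$. For $\alpha\le2/(5c)$, (12) yields
$$\psi(\Phi(Y))-\psi(Y)\ge\tfrac12(\alpha g^2+cr).\tag{13}$$
So $\psi(Y^t)$ increases to a limit $\psi_\infty$, and $h_t:=g_t+\sqrt{r_t}\to0$.

**Convergence of the iterates.** The function $f$ is analytic on the compact analytic manifold $\mathcal M_p$. The Łojasiewicz inequality therefore gives $\vartheta\in[1/2,1)$ such that $|f-\psi_\infty|^\vartheta=O(\|G\|_F)$ on $\mathcal M_p$, wherever $f$ is close enough to $\psi_\infty$. In this paragraph, constants may also depend on $C$, $\alpha$ and $\psi_\infty$.

Apply the inequality at the blockwise polar factor of $Y^t$, which lies within distance $r_t$ of $Y^t$. With $e_t=\psi_\infty-\psi(Y^t)$, we get $e_t^\vartheta=O(h_t)$ for large $t$. If some $e_t=0$, then (13) shows that $Y^t$ is a fixed point. Otherwise, concavity and (13) give
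$$e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)e_t^{-\vartheta}(e_t-e_{t+1})=\Omega(h_t).$$
So $\sum_th_t<\infty$. Since $\|Y^{t+1}-Y^t\|_F=O(h_t)$, the iterates converge to a point of $\mathcal M_p$ with $G=0$.

**Saddles trap only null sets.** Let $Y\in\mathcal M_p$ have $G=0$ without being second-order critical. Then $Y$ is a fixed point of $\Phi$. The derivative of $\mathcal N$ at $Y$ is the tangent projector $\operatorname{Proj}$. So the derivative $T$ of $\Phi$ acts on tangent vectors by
$$TV=V+\alpha\operatorname{Proj}\big((C-D)V\big),$$
and it has an eigenvalue greater than $1$.

Split $\mathbb R^{nd\times p}=E_u\oplus E_c$ into $T$-invariant subspaces, according to whether the eigenvalues have modulus greater than $1$ or not. There are numbers $a>b>1$ and norms on these subspaces such that $T$ expands by at least $a$ on $E_u$ and has norm at most $b$ on $E_c$. Use the maximum of the two norms. On a small closed ball $B$ around $Y$, the map $\Phi-T$ is $\frac{a-b}{2}$-Lipschitz.

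Take two points of $B$ whose difference has its $E_u$ part at least as large as its $E_c$ part. Their images have the same property, and the $E_u$ part grows by a factor of at least $(a+b)/2>1$. So each translate of $E_u$ contains at most one point whose orbit stays in $B$. The set of such points is closed, and it is null by Fubini's theorem.

**Conclusion.** The maps $\Phi$ and $\mathcal N$ are polynomial. Their derivatives at $0$ are $\frac32(I+\alpha C)$ and $\frac32I$, which are invertible for small $\alpha$. Their Jacobian determinants therefore vanish only on null sets, so preimages of null sets are null. In particular, $Y^0$ has an absolutely continuous law after Step 2.

The interiors of countably many balls $B$ cover all the saddles. An orbit that converges to a saddle eventually stays in one of these balls, which has probability zero. So the limit is almost surely second-order critical. Under Theorem 1 or Theorem 2 it equals $XU$ with $UU^\top=I_d$, and the last claim follows. ∎

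## Appendix D. Proof of Proposition 1

**Part 1.** The manifold $\mathcal M_d$ has $2^n$ compact components, and each contains a local maximizer. The global maximizers $XU$ meet only two of them.

**Part 2.** Use uniform weights, and index the blocks by all signed permutation matrices $O$ of size $p$. Let $Y_O$ consist of the first $d$ rows of $O$. The entries of $Y_O$ have mean zero and variance $1/p$, and they are uncorrelated.

Let $P_Y$ project onto the column space of $Y$, which is orthogonal to the constants. With $\kappa=2p/(d+1)$, put
$$L=P_Y+\kappa(I-\mathsf P-P_Y),\qquad C=-L.$$
Then $L$ is a certificate for $X_i=I_d$, with condition number $\kappa$. Since $LY=Y$, the point $Y$ is critical with $D=-I$, and it is not global. It remains to show that $\langle V,LV\rangle_\pi\ge\|V\|_\pi^2$ for all tangent $V$.

Split $V$ into its even and odd parts under $O\mapsto-O$. Both parts are tangent, and $L$ preserves parity, so we may treat them separately. On odd matrices $\mathsf P$ vanishes, so $L\succeq I$ there.

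For a fixed $A\in\mathbb R^{d\times p}$, the normal component of $A$ at $Y_O$ has squared norm $\|\operatorname{sym}(AY_O^\top)\|_F^2$. Its average over $O$ is $\frac{d+1}{2p}\|A\|_F^2=\|A\|_F^2/\kappa$. Taking $A=\overline V$ and applying Cauchy–Schwarz gives
$$\|\overline V\|_F^2=\langle\operatorname{Proj}A,V\rangle_\pi\le\sqrt{1-1/\kappa}\;\|\overline V\|_F\,\|V\|_\pi.$$
For even $V$ we have $P_YV=0$, and therefore$$\langle V,LV\rangle_\pi=\kappa\big(\|V\|_\pi^2-\|\overline V\|_F^2\big)\ge\|V\|_\pi^2.\qquad∎$$
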